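\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{The worst-case coverage of preference swaps\\ in robust additive utility models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necessary preference of a robust additive utility model can sometimes be explained by a sequence of swaps, each changing at most $k$ of the $n$ criteria. We study how small the explainable share can be, counting equally all necessary preferences between alternatives on the reference scales. When the necessary relation is complete, the worst-case share tends to $1$ for $k\gg\sqrt n$. It is then halved at each of the thresholds $n^{1/2},n^{1/4},n^{1/6},\dots$: for fixed $L\ge2$, it tends to $2^{1-L}$ when $n^{1/(2L)}\ll k\ll n^{1/(2L-2)}$. When the relation is the unanimity of a fixed number $d\ge2$ of additive utilities, the worst-case share still tends to $1$ for $k\gg\sqrt n$, but it is $\exp(-\Theta(n/k^2))$ for $k\ll\sqrt n$. Without a bound on $d$, it can tend to $0$ for any $k=o(n)$. The counterexamples use binary scales, and the matching guarantees hold on arbitrary finite scales.
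\end{abstract}

\section{Introduction}

A decision aiding system that recommends one alternative over another should be able to say why. For the robust additive utility model, Belahcene, Labreuche, Maudet, Mousseau and Ouerdane \cite{BLMMO} proposed to answer with a chain of \emph{preference swaps}. Each link is a necessary preference between two alternatives that differ on few criteria. The number of these criteria is the \emph{order} of the swap, and it measures the effort asked of the decision maker (DM).

Their existence theorem has two hypotheses: the reference scales are binary, and the DM has only stated swaps of order $2$. Every necessary preference then has a short explanation of order $2$. They point out that explanations can fail to exist otherwise, suggest swaps of higher order as a remedy, and ask which conditions on the preferential information guarantee an explanation.

If every statement must be explained, the remedy fails for a simple reason. Consider a strict additive ranking of $\{0,1\}^n$. Complementation reverses the ranking, so its two middle alternatives are complementary, and their comparison needs order $n$. A single bad pair, however, says little about the usefulness of an explanation engine. We therefore ask what \emph{share} of the necessary preferences can be guaranteed an explanation of order $k$. We call this share the \emph{coverage}.

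The answer depends on the number $d$ of additive utilities needed to describe the necessary relation on the reference scales. The case $d=1$ is that of a complete relation. The table gives the worst-case coverage, or its limit as $n\to\infty$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Range of the order & $d=1$ & fixed $d\ge2$\\ \hline
$k\gg n^{1/2}$ & $1$ & $1$\\
$n^{1/4}\ll k\ll n^{1/2}$ & $1/2$ & $\exp(-\Theta(n/k^2))$\\
$n^{1/6}\ll k\ll n^{1/4}$ & $1/4$ & $\exp(-\Theta(n/k^2))$\\
$n^{1/(2L)}\ll k\ll n^{1/(2L-2)}$, fixed $L\ge2$ & $2^{1-L}$ & $\exp(-\Theta(n/k^2))$\\ \hline
\end{tabular}
\end{center}

In particular, no order $n^{o(1)}$ guarantees a positive share, even with binary scales and complete knowledge of the preferences. The examples behind this table apply to all explanations, whatever their length and their intermediate values. The guarantees are attained by explanations with at most $2n/k+1$ steps, which use only the attribute values of the two alternatives being compared.

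Section~\ref{sec:background} fixes the model and discusses earlier work. Section~\ref{sec:blocks} turns the construction of explanations into a partition problem for randomly signed weights. Section~\ref{sec:complete} treats complete relations and Section~\ref{sec:incomplete} incomplete ones. The two partition lemmas are proved in Appendix~\ref{app}.

\section{Background notions and related work}\label{sec:background}

\subsection{Necessary preference and swaps}

Let $N=\{1,\dots,n\}$ be the set of criteria and $X=\prod_iX_i$ the set of alternatives, with $X_i\subseteq\mathbb R$. An \emph{additive utility} is a function $u(x)=\sum_iu_i(x_i)$ with every $u_i$ nondecreasing. The \emph{preferential information} is a finite set $\cP$ of statements $x\succsim y$. A utility is \emph{compatible} if $u(x)\ge u(y)$ for all these statements. The \emph{necessary relation} $\cN$ consists of the pairs $(x,y)$ with $u(x)\ge u(y)$ for every compatible $u$ \cite{GMS}. It contains the Pareto dominance relation $\cD$. The \emph{reference scale} $V_i$ is the set of values of attribute $i$ that occur in $\cP$, and $V=\prod_iV_i$.

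\begin{definition}[Explanation of order $k$ \cite{BLMMO}]
A \emph{swap of order $p$} is a pair of $\cN\setminus\cD$ whose alternatives differ on exactly $p$ criteria. For $k\ge2$, an \emph{explanation of order $k$} of $(x,y)$ is a sequence from $x$ to $y$ in which every step is a dominance or a swap of order at most $k$. The set of pairs having such an explanation is $\cE_k\subseteq\cN$.
\end{definition}

We allow swaps of order $1$. They only arise when some improvement is worthless for every compatible utility, a degenerate case that \cite{BLMMO} leaves aside.

For $x,y\in V$, we may assume that explanations stay in $V$. Indeed, let $\rho$ round each value down to $V_i$, sending smaller values to $\min V_i$. If $u$ is compatible, so is $u\circ\rho$. Hence $\rho$ maps an explanation of order $k$ to another one.

\begin{example}\label{ex:office}
Offices are described by one major feature, of weight $n$, and by $n-1$ amenities of weight $1$. All these attributes are binary, and $\cP$ determines the weights. If $x$ has the major feature and $y$ does not, then $(x,y)\in\cN$. Along an explanation, the number of amenities can only grow at the single step where the major feature is given up. It follows that $(x,y)\in\cE_k$ exactly when $y$ has at most $k-1$ more amenities than $x$. For two random offices, this difference is of order $\sqrt n$.
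\end{example}

\subsection{Coverage and dimension}

\begin{definition}[Coverage and dimension]
The \emph{coverage} of order $k$ of $\cP$ is
\[
|\cE_k\cap V^2|\ /\ |\cN\cap V^2| .
\]
The \emph{dimension} of $\cN$ is the least $d\ge1$ for which there are additive utilities $u^1,\dots,u^d$ such that, for all $x,y\in V$,
\[
(x,y)\in\cN\iff u^l(x)\ge u^l(y)\quad\text{for } l=1,\dots,d .
\]
We write $c_d(n,k)$ for the infimum of the coverage over all attributes and all $\cP$ on $n$ criteria whose necessary relation has dimension at most $d$.
\end{definition}

The dimension is finite: for each pair of $V^2\setminus\cN$, choose a compatible utility that refutes it. If $\cN$ is complete on $V$, the sum of these utilities represents it. Dimension $1$ is thus the same as completeness on $V$. Dimension at most $d$ describes, for instance, the unanimous opinions of $d$ stakeholders with known additive utilities.

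From now on, $x$ and $y$ are independent and uniform in $V$. We write $\Pr(\cN)$ and $\Pr(\cE_k)$ for the probabilities that $(x,y)$ belongs to these relations. The coverage is $\Pr(\cE_k)/\Pr(\cN)$.

\subsection{Related work}

Preference swaps extend the even swaps of Hammond, Keeney and Raiffa \cite{HKR}. The closest results to ours are Theorem~8 and Corollary~1 of \cite{BLMMO}. On binary scales, the first characterizes $\cE_2$ by a matching of each negative argument with a stronger positive one. The second is the existence theorem recalled above. For a complete relation with distinct positive weights, the matching condition is a ballot condition, so order $2$ has coverage $\Theta(n^{-1/2})$. We know of no earlier asymptotic determination of the worst-case coverage for higher orders.

Later work has changed the explanation language, using cancellation schemes \cite{BLMMO19} or chains that include swaps which are not necessary \cite{ABMMO23}. Stepwise decompositions into groups of pros and cons are studied in \cite{ABMMO21}, and our guarantees use explanations of this type. Related chains of local changes occur in CP-nets \cite{CP} and in subset sum reconfiguration \cite{CDEHW}, where the questions concern length and computational complexity.

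Our proofs use the inequalities of Harris \cite{Harris} and Hoeffding \cite{Hoeffding}, the sprinkling idea from percolation \cite{AKS}, and the following two results.
\begin{itemize}
\item \emph{Erd\H{o}s \cite{Erdos}.} A sum of $t$ nonzero reals with independent uniform signs takes any given value with probability at most $2^{-t}\binom{t}{\lfloor t/2\rfloor}\le t^{-1/2}$.
\item \emph{The Steinitz lemma \cite{GS}.} For any norm on $\mathbb R^d$, vectors of norm at most $1$ with zero sum can be ordered so that all partial sums have norm at most $d$.
\end{itemize}
The example of Section~\ref{sec:complete} leads to a persistence problem for an autoregressive sequence. See \cite{AS} for this subject; the estimate we need is proved directly.

\section{Explanations by blocks of arguments}\label{sec:blocks}

\subsection{Reduction to random signs}

A \emph{weighted family} is a finite set $I$ of items with weights $w_i\in\mathbb R_+^d$. Each item receives an independent uniform sign $s_i\in\{-1,+1\}$. It is a \emph{pro} if $s_i=+1$ and a \emph{con} otherwise. For $B\subseteq I$, put
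\[
w(B)=\sum_{i\in B}w_i,\qquad s(B)=\sum_{i\in B}s_iw_i .
\]
Superscripts denote coordinates. The set $B$ is \emph{favourable} if $s(B)\ge0$ in every coordinate. A \emph{$k$-partition} is a partition of $I$ into favourable blocks of size at most $k$.

Let $\pi(I)$ be the probability that $I$ is favourable. Each event $s^l(I)\ge0$ is increasing in the signs and has probability at least $1/2$. By Harris's inequality, increasing events are positively correlated, so
\begin{equation}\label{eq:harris}
\pi(I)\ge2^{-d}.
\end{equation}

\begin{lemma}[From partitions to explanations]\label{lem:reduction}
Suppose that every family $I$ of $n$ items with weights in $\mathbb R_+^d$ has a $k$-partition with probability at least $\gamma\pi(I)$. Then $c_d(n,k)\ge\gamma$. This coverage is attained by explanations with at most $2n/k+1$ steps that use only the values of $x$ and $y$.
\end{lemma}

\begin{proof}
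Let $u^1,\dots,u^d$ represent $\cN$. Condition on the unordered pairs $\{x_i,y_i\}$, and set $w_i^l=|u_i^l(x_i)-u_i^l(y_i)|$. Let $s_i$ be the sign of $x_i-y_i$, tossing a fair coin when $x_i=y_i$. These signs are independent and uniform, and $(x,y)\in\cN$ exactly when $N$ is favourable.

Given a $k$-partition, replace the values of $x$ by those of $y$ one block at a time. The step for block $B$ lowers $u^l$ by $s^l(B)\ge0$, so it belongs to $\cN$. This gives an explanation of order $k$. Averaging over the conditioning yields $\Pr(\cE_k)\ge\gamma\Pr(\cN)$. Finally, two blocks of total size at most $k$ can be merged, so we may assume that all blocks but one have more than $k/2$ items.
\end{proof}

The same argument shows that $\Pr(\cN)\ge2^{-d}$ in dimension $d$. It also applies when $x$ and $y$ are drawn independently from any one product distribution on $V$.

\subsection{Two partition lemmas}

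The constants below do not depend on the weights, which may have arbitrary ratios and ties.

\begin{lemma}[One utility]\label{lem:one}
For every $\eta\in(0,1)$ there is $C\ge1$ with the following property. Let $I$ have $t\ge C$ items with weights in $\mathbb R_+$. With probability at least $\pi(I)-\eta$, the set $I$ can be partitioned into
\begin{itemize}
\item favourable pairs,
\item a favourable set of at most $C\sqrt t$ items, called the \emph{core},
\item a set of at least $\sqrt t/C$ pros, called \emph{spare}.
\end{itemize}
\end{lemma}

\begin{lemma}[Several utilities]\label{lem:several}
For every $d\ge1$ and $\eta\in(0,1)$ there is $C\ge1$ such that every family $I$ of $t\ge1$ items with weights in $\mathbb R_+^d$ has a $C\sqrt t$-partition with probability at least $\pi(I)-\eta$.
\end{lemma}

Both proofs are in Appendix~\ref{app}. In outline, pros are paired with cons of similar weight, which leaves $O(\sqrt t)$ items for the core. The pairs are not exactly balanced, so this could make the core unfavourable. We compensate by turning a few random cons into pros. Their number is large enough to pay for the imbalance, and small enough to leave the distribution of the signs almost unchanged.

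\section{Coverage when the necessary relation is complete}\label{sec:complete}

\begin{theorem}[Coverage in dimension one]\label{thm:one}
For every $\varepsilon\in(0,1)$ there is $A>1$ such that, for all integers $n,L\ge1$ and $k\ge2$:
\begin{enumerate}
\item[(a)] if $n\ge A^Lk^{2L-2}$, then $c_1(n,k)\le(1+\varepsilon)^L\,2^{1-L}$;
\item[(b)] if $n\le(k^2/A)^L$, then $c_1(n,k)\ge(1-\varepsilon)^L\,2^{1-L}$.
\end{enumerate}
For $L\ge2$, the bound (a) is witnessed on binary scales by $2n-2$ statements, each of order $2$ or $k+1$.
\end{theorem}

\begin{corollary}[The staircase]\label{cor:stairs}
Let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $k/\sqrt n\to\infty$, then $c_1(n,k)\to1$.
\item[(ii)] If $L\ge2$ is fixed, $k/n^{1/(2L)}\to\infty$ and $k/n^{1/(2L-2)}\to0$, then $c_1(n,k)\to2^{1-L}$.
\item[(iii)] If $k\to\infty$ and $k=n^{o(1)}$, then $\log_2(1/c_1(n,k))\sim\dfrac{\log n}{2\log k}$.
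\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\varepsilon$. In cases (i) and (ii), the hypotheses of both parts of the theorem eventually hold, with $L=1$ in case (i). In case (iii), apply (a) with $L=\lfloor\log n/\log(Ak^2)\rfloor$ and (b) with $L=\lceil\log n/\log(k^2/A)\rceil$. Then let $\varepsilon\to0$.
\end{proof}

We prove the two parts separately. Each remains true when $A$ is increased.

\subsection{Preferences that escape explanation}

In Example~\ref{ex:office}, a swap of order $k$ can turn the major feature into at most $k-1$ amenities. We repeat this bottleneck between $L$ classes of criteria. Each class is so large that its random fluctuations exceed what the preceding classes can supply.

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
The case $L=1$ is trivial, so let $L\ge2$. Put $M=\lceil(4/\varepsilon)^4\rceil$, $\beta=M^{-1/4}$ and $A=2M$. As $\sum_{j\le L}M^jk^{2j-2}\le2M^Lk^{2L-2}\le n$, we can split $N$ into classes $N_1,\dots,N_L$ of sizes
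\[
n_j=M^jk^{2j-2}\quad(j<L),\qquad n_L\ge M^Lk^{2L-2}.
\]
All scales are $\{0,1\}$. The DM is indifferent between consecutive features of a class, and between one feature of $N_j$ and $k$ features of $N_{j+1}$, other things being equal. These $n-1$ indifferences make $2n-2$ statements. They determine the weights up to a common factor, so $\cN$ is represented by
\[
u(z)=\sum_{j=1}^Lk^{-j}\sum_{i\in N_j}z_i .
\]

\emph{Constraints on explanations.} For $z,z'\in V$, define the integers
\[
D_j(z,z')=\sum_{i\in N_j}(z_i-z'_i),\qquad T_0=0,\qquad T_j=kT_{j-1}+D_j .
\]
Thus $T_j(z,z')$ is the contribution of the first $j$ classes to $k^j(u(z)-u(z'))$. We claim that every step $(z,z')$ of an explanation of order $k$ has $T_j\ge0$ for all $j$. This is clear for a dominance. If a swap has $T_j\le-1$, it changes a criterion of the first $j$ classes, hence at most $k-1$ later criteria. Then
\[
k^j(u(z)-u(z'))\le-1+(k-1)/k<0,
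\]
a contradiction. Since $T_j$ adds up along a sequence,
\begin{equation}\label{eq:prefix}
(x,y)\in\cE_k\ \Longrightarrow\ T_j(x,y)\ge0\quad\text{for }j=1,\dots,L .
\end{equation}

\emph{Probability of the constraints.} For random $(x,y)$, the $D_j$ are independent and symmetric, and $D_j+n_j$ is binomial with parameters $2n_j$ and $1/2$. So $D_j$ has variance $n_j/2$ and takes each value with probability at most $n_j^{-1/2}\le\beta^2$. Put $Z_0=0$ and $Z_j=T_j/\sqrt{n_j}$. As $n_j\ge Mk^2n_{j-1}$ for $j\ge2$, we have
\[
Z_j=\theta_jZ_{j-1}+D_j/\sqrt{n_j}\qquad\text{with }0\le\theta_j\le\beta^2 .
\]
Condition on $D_1,\dots,D_{j-1}$ and suppose that $Z_{j-1}=\zeta\ge0$. Then
\[
\Pr(Z_j\ge0)\le\frac12+\frac{\beta^2\zeta\sqrt{n_j}+1}{\sqrt{n_j}}\le\frac12+\beta^2+\beta^2\zeta,
\qquad
\E\max(Z_j,0)\le\beta^2\zeta+1 .
\]
Consequently
\[
\E\big[(1+\beta Z_j)\mathbf 1_{Z_j\ge0}\big]\le\tfrac12+2\beta+2\beta^2\zeta\le(\tfrac12+2\beta)(1+\beta\zeta).
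\]
By induction, $\E[(1+\beta Z_L)\mathbf 1_{Z_1,\dots,Z_L\ge0}]\le(\frac12+2\beta)^L$. With \eqref{eq:prefix}, this gives $\Pr(\cE_k)\le(\frac12+2\beta)^L$. Since $\Pr(\cN)\ge1/2$ and $4\beta\le\varepsilon$, the coverage is at most $(1+\varepsilon)^L2^{1-L}$.
\end{proof}

\begin{remark}
This example keeps the first hypothesis of the existence theorem of \cite{BLMMO}, binary scales. We can instead keep the second, and use only statements of order $2$, by adding a single non-binary criterion $0$. Give it $r$ low levels of utility $0$ and, above them, high levels of utility $2n+ik^{-L}$ for $0\le i\le k^{L-1}$. Let $\cP$ consist of all trade-offs between two criteria that agree with this extended utility.

Comparisons with intervals of high levels force the binary weights to be proportional to $k^{-j}$. So $\cN$, which need not be complete, contains all pairs with $x_0\ge y_0$ and $u(x)\ge u(y)$, and $\Pr(\cN)\ge1/4$. An explanation starting at a low level stays at low levels, because the extended utility cannot increase. Hence \eqref{eq:prefix} still holds when $x_0$ is low. As $r\to\infty$, the coverage is at most $4(\frac12+2\beta)^L+o(1)$.
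\end{remark}

\subsection{A matching guarantee for every utility}

We now show that no utility is substantially worse than this example. We sort the criteria and cut them into $L$ windows of growing size. The spare pros of each window allow us to break up the core of the next one.

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Let $\eta=\varepsilon/4$ and take $C$ from Lemma~\ref{lem:one}. The hypothesis implies $k^2\ge A$. Put
\[
Q=\lceil k^2/\sqrt A\,\rceil,\qquad g_j=\lceil CQ^{j/2}/(k-2)\rceil\quad(j\ge2),
\]
so that $\sqrt A\le Q\le2k^2/\sqrt A$. For $A\ge16$ we have $k\ge4$ and $g_j\le(3C+1)A^{-1/4}Q^{(j-1)/2}$. We can therefore choose $A$, depending only on $\varepsilon$, so that
\begin{equation}\label{eq:choice}
Q\ge\max(C,\eta^{-2}),\qquad C\sqrt Q\le k,\qquad 2g_j\le Q^{(j-1)/2}/C\quad(j\ge2).
\end{equation}

Consider a family $I$ of $n\le Q^L$ items with weights in $\mathbb R_+$. Items of weight zero affect neither $\pi(I)$ nor the existence of a $k$-partition. Add such items until there are $Q+Q^2+\dots+Q^L$ in all. Sort the items by decreasing weight and cut them into consecutive windows $H_1,\dots,H_L$, with $|H_j|=Q^j$.

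\emph{Building the partition.} Suppose that every window has the decomposition of Lemma~\ref{lem:one}. Its pairs are admissible blocks, and so is the core of $H_1$, by \eqref{eq:choice}.

For $j\ge2$, let $W$ be the largest weight in $H_j$. List the numbers $s_iw_i$ of its core, pad the list with zeros to length $g_j(k-2)$, and sort it in decreasing order. Deal the list cyclically into $g_j$ piles. The sums of the piles are nonincreasing. The first is nonnegative, since the core is favourable. The first exceeds the last by at most $2W$, since each entry of the first pile after its top one is at most the preceding entry of the last pile. Every pile thus has sum at least $-2W$.

Add to each pile two spare pros of $H_{j-1}$. There are enough of them by \eqref{eq:choice}, and each weighs at least $W$. Every pile becomes a favourable block of at most $k$ items. The unused spare pros form singletons, and we have a $k$-partition.

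\emph{Its probability.} The windows are independent and $\pi(H_j)\ge1/2$. So a $k$-partition exists with probability at least
\[
(\pi(H_1)-\eta)(\tfrac12-\eta)^{L-1}.
\]
If $H_1$ contains a zero weight, all later weights vanish and $\pi(H_1)=\pi(I)$. Otherwise Erd\H{o}s's bound gives $\Pr(s(I)=0)\le Q^{-1/2}\le\eta$, whence $\pi(I)\le\frac12+\eta\le\pi(H_1)+\eta$. In both cases
\[
\pi(H_1)-\eta\ge\pi(I)-2\eta\ge(1-\varepsilon)\pi(I).
\]
The probability is therefore at least $(1-\varepsilon)^L2^{1-L}\pi(I)$, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\section{Coverage when the necessary relation is incomplete}\label{sec:incomplete}

A second utility is enough to remove all the lower steps of the staircase. The first threshold survives in every fixed dimension.

\begin{theorem}[Coverage in fixed dimension]\label{thm:d}
Fix $d\ge2$.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$ there is $A=A(d,\varepsilon)$ such that $c_d(n,k)\ge1-\varepsilon$ whenever $k\ge A\sqrt n$.
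\item[(b)] There is $A_d$ such that, for $2\le k\le\sqrt n$,
\[
\exp(-A_d\,n/k^2)\ \le\ c_d(n,k)\ \le\ 4\exp\big(-n/(18k^2)\big).
\]
\end{enumerate}
The upper bound is witnessed on binary scales, in dimension at most $2$.
\end{theorem}

Some restriction on $\cP$ is needed in part (a), even if $\cN$ is required to compare almost all pairs.

\begin{theorem}[Unbounded dimension]\label{thm:unbounded}
For $2\le k<n$, there is preferential information on $n$ binary scales such that
\[
\Pr(\cN)\ge\frac12-\frac{\lceil\sqrt k\,\rceil}{\sqrt n}
\qquad\text{and}\qquad
\Pr(\cE_k)\le\exp\big(-n/(32k)\big).
\]
In particular, its coverage tends to $0$ if $k=o(n)$.
\end{theorem}

Both examples come from one family. For $x\in\{0,1\}^n$ write $|x|=\sum_ix_i$, and for an integer $1\le b<n$ let
\[
\cN_b=\cD\cup\{(x,y):|x|-|y|\ge b\}.
\]
This is the unanimity of the utilities $\sum_{i\notin S}x_i$ with $|S|\le b$. Indeed, if $x$ is better on $p$ criteria and worse on $q$, the least difference among these utilities is $\max(p-b,0)-q$. It is nonnegative exactly when $q=0$ or $p-q\ge b$. All these utilities are compatible with $\cP=\cN_b$, so the necessary relation of this information is $\cN_b$ itself.

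\begin{lemma}[Majority with a margin]\label{lem:margin}
For $\cP=\cN_b$, we have $\Pr(\cE_k)\le\exp\big(-nb^2/(8(k+b)^2)\big)$.
\end{lemma}

\begin{proof}
A swap of order at most $k$ lowers $|\cdot|$ by at least $b$ and improves at most $k/2$ criteria. A dominance step improves no criterion and does not raise $|\cdot|$. Every criterion with $x_i<y_i$ must be improved at some step. Hence $(x,y)\in\cE_k$ implies
\[
\sum_i\Big(\frac k2(x_i-y_i)-b\,\mathbf 1_{x_i<y_i}\Big)\ge0 .
\]
The summands are independent, have mean $-b/4$, and lie in an interval of length $k+b$. Hoeffding's inequality bounds the probability by $\exp\big(-2(nb/4)^2/(n(k+b)^2)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
Part (a) follows from Lemma~\ref{lem:several} with $\eta=2^{-d}\varepsilon$, from \eqref{eq:harris}, and from Lemma~\ref{lem:reduction}.

For the lower bound in (b), take $C$ from Lemma~\ref{lem:several} with $\eta=2^{-d-1}$. Split the items into sets of size at most $\max(1,\lfloor k^2/C^2\rfloor)\ge k^2/(2C^2)$. As $k\le\sqrt n$, at most $(2C^2+1)n/k^2$ sets are needed. Each has a $k$-partition with probability at least $2^{-d-1}$. This is clear for a singleton, and follows from Lemma~\ref{lem:several} and \eqref{eq:harris} otherwise. Independence and Lemma~\ref{lem:reduction} give the bound.

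For the upper bound, observe that $\cN_1$ is the unanimity of the two utilities
\[
u^\pm(x)=\sum_i(1\pm2^{-i})x_i .
\]
Both follow the sign of $|x|-|y|$ when it is nonzero, since $\sum_i2^{-i}<1$. They disagree strictly when $|x|=|y|$ and $x\ne y$. Thus $\cN_1$ has dimension at most $2$, and $\Pr(\cN_1)\ge1/4$. Apply Lemma~\ref{lem:margin} with $b=1$, noting that $8(k+1)^2\le18k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Take $b=\lceil\sqrt k\,\rceil\le k$. The variable $|x|-|y|$ is symmetric and takes each value with probability at most $n^{-1/2}$. So $\Pr(\cN_b)\ge\frac12-b/\sqrt n$. Lemma~\ref{lem:margin} gives the other bound, because $b^2/(k+b)^2\ge1/(4k)$.
\end{proof}

\section{Conclusion}

The existence theorem of \cite{BLMMO} does not extend to arbitrary preferential information, even if one asks to explain only a fixed share of the necessary preferences and allows swaps of any constant order. For complete relations, guaranteeing a fixed share requires an order polynomial in $n$, and Corollary~\ref{cor:stairs} identifies the exponents. For relations of fixed dimension at least $2$, it requires order $\Theta(\sqrt n)$. In the ranges studied, short explanations by disjoint blocks already match these bounds, so returning several times to a criterion does not move the thresholds.

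Three questions remain. First, we have not determined $c_1(n,k)$ inside the critical windows $k=\Theta(n^{1/(2L)})$, nor its exact rate of decay for a fixed order such as $k=3$. Second, the dependence on $d$ in Theorem~\ref{thm:d} has not been optimized. Third, the examples of Section~\ref{sec:incomplete} use exponentially many statements, and it would be useful to know the worst-case coverage when the size of $\cP$ is bounded instead of the dimension.

\appendix
\section{Proofs}\label{app}

\subsection{A reserve of pros}

Fix $d$ and $\delta\in(0,1/(2d))$. Let $I$ have $t$ items, where $t$ is large in terms of $d$ and $\delta$ only. Put
\[
t_a=t/4^a,\qquad h=\lfloor\log_4\sqrt t\rfloor,\qquad \sigma_a=\frac{\delta\sqrt{t_a}}{16(a+2)} .
\]
Then $\sqrt t\le t_h<4\sqrt t$, and $\sigma_a\ge\delta t^{1/4}/(16(h+2))$ for $a\le h$. In particular, $\min_{a\le h}\sigma_a$ grows faster than any power of $h$.

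For each coordinate $l$, rank the items by decreasing $w^l$, breaking ties arbitrarily. For $0\le a<h$, the \emph{layer} $I^l_a$ consists of the items with rank in $(t_{a+1},t_a]$. The \emph{top layer} $I^l_h$ consists of those with rank at most $t_h$. We have $t_a/2\le|I^l_a|\le t_a$. Let $W^l_a$ be the largest value of $w^l$ on $I^l_a$.

\begin{lemma}[Reserve]\label{lem:reserve}
There is a random set $R\subseteq I$, independent of $s$, with the following properties. Let $F$ be the set of cons in $R$, and obtain $s'$ from $s$ by turning the items of $F$ into pros.
\begin{enumerate}
\item[(i)] The law of $s'$ is within total variation distance $2d\delta$ of the uniform law.
\item[(ii)] $\E|R|\le\sqrt t$.
\item[(iii)] With probability at least $1-\delta$, the set $F$ contains pairwise disjoint sets $F^l_a$, for $1\le l\le d$ and $0\le a<h$, such that $|F^l_a|\ge\sigma_a$ and $w^l_i\ge W^l_a$ for all $i\in F^l_a$.
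\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in I^l_a$ put $p^l_i=\delta/((a+1)\sqrt{t_a})$, and let $p_i=\sum_lp^l_i\le d\delta$. Independently for each item $i$, give it label $l$ with probability $p^l_i$ and no label with probability $1-p_i$. Let $R$ be the set of labelled items. Since $\|p^l\|_2^2\le\delta^2\sum_a(a+1)^{-2}\le2\delta^2$, we have $\|p\|_2\le2d\delta\le1$. The Cauchy--Schwarz inequality gives (ii).

The signs $s'_i$ are independent with means $p_i$. Their density with respect to the uniform law is $f=\prod_i(1+p_is_i)$, and under the uniform law
\[
\E(f-1)^2=\prod_i(1+p_i^2)-1\le2\|p\|_2^2 .
\]
The total variation distance $\frac12\E|f-1|$ is thus at most $\|p\|_2$, which proves (i).

Let $F^l_a$ be the set of cons of $I^l_{a+1}$ with label $l$. These sets are disjoint and satisfy the weight condition. The size of $F^l_a$ is binomial, with mean at least $\delta\sqrt{t_{a+1}}/(4(a+2))=2\sigma_a$. By Chebyshev's inequality it is below $\sigma_a$ with probability at most $2/\sigma_a$. The sum of these $dh$ bounds is at most $\delta$ for large $t$.
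\end{proof}

In both proofs below, we show that $s'$ admits the required partition whenever $s(I)\ge0$, apart from a few exceptional events. Property (i) then transfers the probability bound to uniform signs. Given $R$, the signs $s_i$ are still independent and uniform.

\subsection{Proof of Lemma~\ref{lem:one}}

Take $d=1$ and $\delta=\eta/4$, and drop the superscript $l$.

\emph{Pairing.} For each $a<h$, scan the items of $I_a\setminus R$ by decreasing weight, keeping a queue of capacity $c=\lfloor\sigma_a\rfloor$. A pro joins the queue unless the queue is full. A con is paired with a pro taken from the queue unless the queue is empty. In the two exceptional cases, the item is rejected.

Every pair is favourable, because its pro was scanned first. At most $c$ pairs span any gap between consecutive scanned items, and the weight gaps add up to at most $W_a$. The signed sums of the pairs of this layer therefore total at most $\sigma_aW_a$.

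Let $q$ be the length of the queue, and consider the potential $q(c-q)$. Its expected change at one step is
\[
-1+(c+1)\Pr(\text{the item is rejected}),
\]
as one checks for $0<q<c$, for $q=0$ and for $q=c$. The potential starts at $0$ and never exceeds $c^2/4$. So the expected number of rejected items is at most $t_a/(c+1)+c$. Counting the final queue as well, the expected number of unpaired items of $I_a\setminus R$ is at most $t_a/\sigma_a+2\sigma_a$. Since $\sum_a(a+2)2^{-a}=6$, these bounds sum to at most $97\sqrt t/\delta$.

\emph{The core.} Let $K$ consist of all items that are neither paired nor in $F$. Each lies in the top layer, lies in $R$, or has just been counted. Hence $\E|K|\le102\sqrt t/\delta$, and $|K|\le102\sqrt t/\delta^2$ with probability at least $1-\delta$. When Lemma~\ref{lem:reserve}(iii) holds, $w(F)\ge\sum_{a<h}\sigma_aW_a$, so
\[
s'(K)=s(K)=s(I)+w(F)-\sum_{\text{pairs }e}s(e)\ \ge\ s(I).
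\]
Under $s'$, the set $F$ then consists of at least $\sigma_0=\delta\sqrt t/32$ pros, which we declare spare.

For $C$ large enough, $s'$ thus has the required decomposition with probability at least $\pi(I)-2\delta$. By Lemma~\ref{lem:reserve}(i), uniform signs have it with probability at least $\pi(I)-4\delta=\pi(I)-\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:several}}

It suffices to treat large $t$, because for $t\le C^2$ we may use $I$ as the only block. Put $\delta=\eta/(2d+3)$ and $m=\lceil640d/\delta^2\rceil$.

\emph{Pairing.} For $\alpha=(a_1,\dots,a_d)\in\{0,\dots,h-1\}^d$, define
\[
J_\alpha=\Big(\bigcap_lI^l_{a_l}\Big)\setminus R,\qquad m_\alpha=m\prod_l(a_l+2)^3 .
\]
The classes $J_\alpha$ partition the items outside $R$ and the top layers. To $i\in J_\alpha$ attach the vector $v_i=(w^l_i/W^l_{a_l})_l\in[0,1]^d$, with $0/0=0$. Cut $[0,1]^d$ into $m_\alpha^d$ cubes of side $1/m_\alpha$. This divides $J_\alpha$ into cells. In each cell, choose a uniformly random maximum matching between pros and cons.

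A cell with $r$ items leaves on average at most $\sqrt r$ of them unpaired. By the Cauchy--Schwarz inequality, the expected number of unpaired items in $J_\alpha$ is at most
\[
\sqrt{m_\alpha^d|J_\alpha|}\ \le\ m_\alpha^{d/2}\,2^{-\max_la_l}\sqrt t .
\]
The coefficients of $\sqrt t$ are summable over $\alpha\in\mathbb N^d$. Let $U$ be the union of the top layers, $R$ and the unpaired items. By Markov's inequality there is $C'=C'(d,\delta)$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:U}
|U|\le C'\sqrt t .
\end{equation}

\emph{Imbalance of a class.} For a pair $e$ of $J_\alpha$ with pro $i$ and con $j$, put $z_e=v_i-v_j$. Then $\|z_e\|_\infty\le1/m_\alpha\le1$. Let $Y_\alpha$ be the sum of these vectors over the class.

Exchanging the two signs of a pair preserves the numbers of pros and cons in its cell, and hence the number of maximum matchings. So, given $R$, the unordered pairs and the signs of the unpaired items, the orientations of the pairs are independent and uniform. It follows that $\E|Y^l_\alpha|\le\sqrt{t_{a_l}}/m_\alpha$. Using $\sum_{b\ge0}(b+2)^{-3}<1$, we obtain
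\[
\E\sum_{\alpha:\,a_l=a}|Y^l_\alpha|\ \le\ \frac{\sqrt{t_a}}{m(a+2)^3}.
\]
This sum exceeds $\sigma_a/2$ with probability at most $32/(m\delta(a+2)^2)$. By a union bound, with probability at least $1-32d/(m\delta)\ge1-\delta$,
\begin{equation}\label{eq:Y}
\sum_{\alpha:\,a_l=a}|Y^l_\alpha|\le\sigma_a/2\qquad\text{for all }l\text{ and all }a<h .
\end{equation}
Assume from now on \eqref{eq:U}, \eqref{eq:Y} and Lemma~\ref{lem:reserve}(iii).

\emph{Groups of pairs.} Suppose that $J_\alpha$ contains $r\ge1$ pairs. Apply the Steinitz lemma to the vectors $z_e-Y_\alpha/r$, which have zero sum and sup norm at most $2$. In the resulting order, the sum of any $r'$ consecutive vectors $z_e$ is within $4d$ of $(r'/r)Y_\alpha$ in each coordinate.

Cut this order into groups of $\lceil m\sqrt t\rceil$ pairs, the last group possibly being shorter. For a group $G$ of $r'$ pairs, define its \emph{demand} in coordinate $l$ as
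\[
\nu^l_G=\Big\lceil\,\Big|\sum_{e\in G}z^l_e\Big|\,\Big\rceil\ \le\ \frac{r'}{r}|Y^l_\alpha|+5d .
\]
Viewing $G$ as a set of items, we have $|s^l(G)|\le\nu^l_GW^l_{a_l}$.

Fix $l$ and $a<h$. There are $h^{d-1}$ classes with $a_l=a$, and together they contain at most $t_a$ items. By \eqref{eq:Y}, the total demand of their groups in coordinate $l$ is at most
\[
\frac{\sigma_a}{2}+\frac{5d\,t_a}{m\sqrt t}+5d\,h^{d-1}.
\]
We have $t_a/\sqrt t=2^{-a}\sqrt{t_a}\le2\sqrt{t_a}/(a+2)$ and $m\ge640d/\delta$, so the second term is at most $\sigma_a/4$. The third is at most $\sigma_a/4$ for large $t$. The total demand is therefore at most $\sigma_a\le|F^l_a|$.

We can thus give each group $G$ its own $\nu^l_G$ items of $F^l_{a_l}$, for every $l$. This produces disjoint sets $F_G\subseteq F$ such that
\begin{equation}\label{eq:repair}
w^l(F_G)\ge|s^l(G)|\qquad\text{for all }G\text{ and }l .
\end{equation}

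\emph{The partition.} Take as blocks the sets $G\cup F_G$, the remaining items of $F$ as singletons, and the core $K=U\setminus F$. Under $s'$, the singletons are pros, and each $G\cup F_G$ is favourable by \eqref{eq:repair}. The same inequality gives
\[
s'(K)=s(K)=s(I)+w(F)-\sum_Gs(G)\ \ge\ s(I).
\]
By \eqref{eq:U}, every block has at most $2\lceil m\sqrt t\rceil+C'\sqrt t\le C\sqrt t$ items, for a suitable $C$.

Hence $s'$ has a $C\sqrt t$-partition with probability at least $\pi(I)-3\delta$. By Lemma~\ref{lem:reserve}(i), uniform signs have one with probability at least $\pi(I)-(2d+3)\delta=\pi(I)-\eta$. \qed

\end{document}
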